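\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\sharpp}{\ensuremath{\mathrm{\#P}}}
\newcommand{\phragmen}{\textsc{Phragm\'en}}
\newcommand{\equalshares}{\textsc{Equal-Shares}}
\newcommand{\vc}{\textsc{Vertex Cover}}
\newcommand{\pess}{\mathrm{pessimist\hbox{-}add}}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}

\title{A Short Hardness Proof for the Pessimist Measure under Phragm\'en's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \begin{center}\textbf{\textsf{Abstract}}\end{center}
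  Suppose that a project loses a participatory budgeting election held
  under \phragmen{} with a given tie-breaking order. Boehmer et al.\
  showed that it is \conp-complete to decide whether $\ell$ additional
  approvals get it funded regardless of who casts them, even for unit
  costs. We give a one-page proof of this theorem, by a reduction from
  \vc{} with linearly many voters. We compare projects by the money of
  the voters who do \emph{not} approve them, so we never need to compute
  when a project is bought.
\end{abstract}

\section{Introduction}\label{sec:intro}

In participatory budgeting (PB), residents vote on which projects their
city should pay for. The proposer of a rejected project may then ask how
many more votes it needed. Under a proportional rule, the answer depends
on whose votes they are. Take \phragmen{} \citep{bfjl17,lcg22}, where all
voters earn virtual money at unit rate and the supporters of a project
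buy it once they can afford it. In the following instance the budget is
$B=2$ and ties are broken in the order $c \succ p \succ d$:
\begin{center}
  \begin{tabular}{cc|cccccc}
    project & cost & $u_1$ & $u_2$ & $u_3$ & $u_4$ & $r_1$ & $r_2$\\
    \midrule
    $c$ & 1 & - & - & \checkmark & \checkmark & \checkmark & \checkmark\\
    $p$ & 1 & - & - & - & - & \checkmark & \checkmark\\
    $d$ & 1 & \checkmark & \checkmark & \checkmark & \checkmark & - & -\\
    \bottomrule
  \end{tabular}
\end{center}
The rule buys $c$ and then $d$, so $p$ loses. Now give $p$ two more
approvals, so that each project has exactly two \emph{opponents} (voters
who do not approve it). The rule still buys $c$ first, after which only
$u_1$ and $u_2$ have money. If these two are the new supporters of $p$,
then $p$ ties with $d$ and is funded. For any other pair, the opponents
of $p$ hold more money than those of $d$, so its supporters hold less and
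it loses. Any three new approvals make $p$ the first project to be
bought.

\citet{bfj24} call the number of new approvals that guarantees funding
(here, three) the \emph{pessimist measure}. Their main hardness result
says that, for \phragmen, deciding whether a given number of approvals is
enough is \conp-complete, even for unit costs. Their proof, the only one
that we are aware of, reduces from a restricted exact cover problem. For
a universe of size $n$, it uses $\Theta(n^{10})$ voters, in groups whose
sizes are tuned so that the purchases happen at prescribed times. It also
needs an initialization phase, the verification of seven (in)equalities,
and a separate argument for approvals given to unintended voters.

\paragraph{Technical Contribution.}
We prove the same theorem by repeating the above example once for each
edge of a graph. For a graph with $n$ vertices we use fewer than $3n$
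voters. Once the approvals are added, all projects have equally many
opponents, so the next purchase depends only on \emph{which} voters have
money, and not on how much they have. Hence there are no purchase times
to compute. There is also no initialization phase, and the only voters
who can add an approval are the vertices. The sole hardness result that
the proof uses is that of \vc. The reduction also recovers the
\sharpp-completeness result that Boehmer et al.\ derive from theirs.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{bfj24}. A \emph{PB instance} $E=(P,V,B)$ has
projects $P$, voters $V$, and a budget $B$. A project $c$ has a price
$\cost(c)$ and a set $A(c)\subseteq V$ of \emph{supporters}, who approve
it. Its \emph{opponents} are the voters in $O(c)=V\setminus A(c)$. A
tie-breaking order $\succ$ over the projects is given with the instance.

\begin{description}
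\item[\phragmen.] Each voter has a balance, which starts at zero and
  grows continuously at rate one. A project is \emph{affordable} if its
  supporters jointly hold at least its cost. A \emph{round} lasts until
  some unbought project that fits in the remaining budget is affordable.
  The $\succ$-first such project is then bought, and the balances of its
  supporters drop to zero. The rule ends when no unbought project with a
  supporter fits in the remaining budget.
\end{description}
The bought projects are \emph{funded} and the others are \emph{losing}.
The outcome can be computed in polynomial time by simulating the rounds.

A \emph{vertex cover} of a graph is a set of vertices that meets every
edge. \vc{} asks whether a given graph has a vertex cover of a given size
$k$, and is \np-complete \citep{karp72}.

\section{The Pessimist Measure and Why It Is Hard}\label{sec:measure}

Several related problems are known to be hard for \phragmen. These
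include changing the outcome by adding approvals \citep{fgk22}, bribery
\citep{bfjk23}, detecting ties \citep{jf23}, and candidate control
\citep{fjk25}. We do not use these results. The measure that we study is
due to \citet{bfj24}.

\begin{definition}\label{def:pess}
  Let $p$ be a project that loses under \phragmen{} in a PB instance $E$.
  For $X\subseteq O(p)$, let $E+X$ be the instance where the voters in
  $X$ additionally approve $p$. Then $\pess_E(p)$ is the least
  nonnegative integer $j$ such that $p$ is funded in $E+X$ for every
  $X\subseteq O(p)$ of size~$j$.\footnote{If $p$ loses even when
  everyone approves it, Boehmer et al.\ leave the measure undefined. Our
  results do not depend on how this case is treated: It can be
  recognized in polynomial time, and our reduction never produces it.}
\end{definition}

We keep the outline of the reduction of Boehmer et al. Projects that
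encode constraints alternate with dummy projects, the voters involved in
a constraint keep their money when its project is bought, and a violated
constraint lets $p$ beat the next dummy, with the help of tie-breaking.
Representing vertices by voters and edges by candidates is standard (see,
e.g., \citealp{yang23}). The new step is to equalize the numbers of
opponents and to argue about their money.

One remark on the statement is needed. Theorem~3.5 in the arXiv version
of \citet{bfj24} is worded as \conp-completeness of deciding whether the
measure is ``at least'' $\ell$, but both halves of its proof concern ``at
most'' $\ell$. We classify both questions. It follows that the printed
wording, read literally, holds only if $\np=\conp$.

\begin{theorem}\label{thm:main}
  For \phragmen, given a PB instance $E$, a losing project $p$, and an
  integer $\ell$, it is \conp-complete to decide whether
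  $\pess_E(p)\le\ell$. Equivalently, it is \np-complete to decide whether
  $\pess_E(p)\ge\ell$. This holds even if all projects have unit cost.
\end{theorem}

\begin{proof}
  The two statements are equivalent because ``at least $\ell+1$'' is the
  negation of ``at most $\ell$,'' so we prove the first. The problem is
  in \conp: A certificate for $\pess_E(p)>\ell$ lists, for each
  $j=0,\ldots,\ell$, a set $X\subseteq O(p)$ of size $j$ such that $p$
  loses in $E+X$.

  For hardness, take an instance of \vc{} with vertex set $U$, edges
  $e_1,\ldots,e_m$ (two-element subsets of $U$), and cover size $k$. We
  assume that $m\ge1$ and $3\le k<|U|$, as the other cases can be solved
  in polynomial time.

  \paragraph{Construction.}
  The voters are the vertices in $U$, a set $L$ of $k-2$ further voters,
  and a set $R$ of $k$ further voters. Note that $L$ is nonempty and that
  there are more than $2k$ voters in total. The projects are $p$ and, for
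  each edge $e_i$, an edge project $c_i$ and a dummy project $d_i$. They
  all cost one unit, and we specify them by their opponents:
  \[
    O(p)=U, \qquad O(c_i)=e_i\cup L, \qquad O(d_i)=R.
  \]
  We set $B=2m$ and $\ell=|U|-k$, and we break ties in the order
  \[
    c_1\succ\cdots\succ c_m\succ p\succ d_1\succ\cdots\succ d_m.
  \]

  \paragraph{A Single Round.}
  Fix $X\subseteq U$ with $|X|\le\ell$ and run the rule on $E+X$. The
  opponents of $p$ are now $Y=U\setminus X$, where $|Y|\ge k$, and every
  other project has exactly $k$ opponents. In a given round, call a voter
  \emph{rich} if he or she begins it with a positive balance. Call an
  unbought project \emph{leading} if it has exactly $k$ opponents and
  none of them is rich.

  \begin{claim}
    Suppose that a round has a leading project and begins with less than
    one unit of money in total. Then the rule buys the $\succ$-first
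    leading project. Afterwards, the voters with positive balance are
    exactly its opponents, and they hold less than one unit in total.
  \end{claim}

  Indeed, nothing is affordable at first, so the round lasts for some
  time $t>0$. At its end, the opponents of each leading project hold
  exactly $kt$, and the opponents of each other unbought project hold
  more than $kt$. Thus, among the unbought projects, the leading ones are
  exactly those whose supporters hold the most money, that is, those that
  have just become affordable. After the purchase, only the $k$ opponents
  of the bought project have money, $t$ each. There were more than $k$
  buyers, who paid at least $t$ each and one unit together, so $kt<1$.
  This proves the claim.

  \paragraph{The Whole Execution.}
  Let $i\le m$. Suppose that the first $2(i-1)$ rounds bought
  $c_1,d_1,\ldots,c_{i-1},d_{i-1}$, and left less than one unit of money,
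  none of it outside $R$. This is true for $i=1$. We apply the claim
  twice.
  \begin{description}
  \item[Round $2i-1$.] Project $c_i$ is leading, because $e_i\cup L$ is
    disjoint from $R$. It is also the $\succ$-first unbought project, so
    it is bought.
  \item[Round $2i$.] The rich voters are exactly those in $e_i\cup L$. No
    edge project is leading, because the voters in $L$ oppose all of
    them. Project $d_i$ is leading, and $p$ is leading if and only if
    $|Y|=k$ and $Y\cap e_i=\emptyset$. If $p$ is leading, then it is
    bought. Otherwise $d_i$ is bought, and our supposition holds for
    $i+1$.
  \end{description}
  The budget runs out after round $2m$. Hence, for each $X\subseteq U$
  with $|X|\le\ell$,
  \begin{equation}\label{eq:key}
    p \text{ is funded in } E+X
    \iff
    |X|=\ell \text{ and } U\setminus X \text{ is not a vertex cover}.
  \end{equation}
  In particular, $p$ loses in $E$, as $\ell\ge1$. The measure is at most
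  $\ell+1$, since for $|X|>\ell$ project $p$ has more supporters than any
  other project and is bought first. By~\eqref{eq:key}, we have
  $\pess_E(p)\le\ell$ if and only if the graph has no vertex cover of
  size $k$. As $E$ can be built in polynomial time, the theorem follows.
\end{proof}

Boehmer et al.\ note that their reduction also applies to approvals that
are added at random. So does ours; the details are in
Appendix~\ref{app:counting}.

\begin{corollary}\label{cor:counting}
  For \phragmen, given a PB instance $E$, a losing project $p$, and an
  integer $\ell$, counting the sets $X\subseteq O(p)$ of size $\ell$ for
  which $p$ is funded in $E+X$ is \sharpp-complete under Turing
  reductions, even for unit costs. Hence it is \sharpp-hard to compute
  the probability that $p$ is funded when a uniformly random set of
  $\ell$ opponents additionally approves it.
\end{corollary}

\section{Future Work}\label{sec:future}

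Boehmer et al.\ suspect that the pessimist measure is also hard for the
\equalshares{} rule. Our argument does not settle this, because it relies
on voters earning new money in every round. Further, most of our voters
approve a large share of the projects, so it would be interesting to
determine the complexity of the measure for short ballots.

\appendix

\section{Additional Material for Section~\ref{sec:measure}}\label{app:counting}

\begin{proof}[Proof of Corollary~\ref{cor:counting}]
  The problem is in \sharpp{} because the rule runs in polynomial time.
  Counting the vertex covers of a graph (equivalently, the satisfying
  assignments of a monotone 2-CNF formula) is \sharpp-complete under
  Turing reductions \citep{val79}. Take a graph with vertex set $U$ and
  at least one edge. We count its vertex covers of sizes $0$, $1$, $2$,
  and $|U|$ directly. For each $k$ with $3\le k<|U|$, we build the
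  instance from the proof of Theorem~\ref{thm:main} and let $N_k$ be the
  number of sets $X\subseteq U$ of size $\ell=|U|-k$ for which $p$ is
  funded. By~\eqref{eq:key}, the graph has $\binom{|U|}{k}-N_k$ vertex
  covers of size $k$, and it remains to sum over $k$. The funding
  probability is $N_k/\binom{|U|}{k}$, so it determines $N_k$.
\end{proof}

\end{document}
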